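# Convergence of the satisfiability transition for random boolean CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix any probability distribution on boolean relations of a fixed arity, and apply $rn$ independent relations drawn from it to uniformly random tuples of $n$ variables. We prove that there is a constant $r^*\in[0,\infty]$ such that the probability of satisfiability converges at every ratio $r\ne r^*$. Above $r^*$, with high probability every valuation violates linearly many constraints. Below $r^*$ the limit is $1$, unless some relation forces two of its coordinates to differ, in which case it is an explicit positive function of $r$. No symmetry between the truth values, no convexity and no large arity is assumed. In particular, every permutation invariant problem of Boufkhad and Dubois of arity at least $3$, including positive 1-in-3-SAT, has a sharp threshold at a ratio independent of $n$. The proof does not compute $r^*$.

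## Introduction

A random instance of a boolean Constraint Satisfaction Problem (CSP) is typically satisfiable when the ratio $r$ of constraints to variables is small, and unsatisfiable when it is large. The change is expected to occur at a ratio that does not depend on the number $n$ of variables. Friedgut's theorem [16] and the classification of Creignou and Daudé [12] tell when the change is abrupt. They locate it at a ratio $r(n)$ which could, a priori, oscillate forever.

Boufkhad and Dubois [7] bound this ratio for the problems defined by one permutation invariant relation without negations. Their tool is the second moment of the number of *characteristic solutions*, those with a well chosen proportion of ones. For the simplest NP-complete member of this class, positive 1-in-3-SAT or Exact Cover, the threshold lies between $0.546$ and $0.644$, provided that it exists [17].

Convergence has been established problem by problem: for 2-SAT [10], XORSAT [15, 21], 1-in-$k$-SAT with random negations [1], and $k$-SAT for large $k$ [14]. Carenini [9] recently obtained it for $k$-SAT with any $k\ge3$; see also [19, 20]. Extensions cover NAE-$k$-SAT and hypergraph 2-colouring [22], and polarised $k$-SAT [23].

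These recent proofs have two ingredients, and neither carries over directly. The first is interpolation [5], which needs convexity. For positive 1-in-3-SAT, even the probability $1-3\delta(1-\delta)^2$ that a valuation of density $\delta$ violates a constraint is not convex. The second compares the clauses containing one variable with fresh clauses, using that one value of the variable satisfies each of them. But nothing rescues a 1-in-3 constraint whose two other variables are true.

We replace both ingredients and treat every fixed distribution on boolean relations of fixed arity. First, the least number of violated constraints, divided by $n$, converges. To see this we turn good valuations at one size into a planted model that is close to the uniform model at all large sizes. Second, a violation can rarely persist while new constraints arrive, because this requires many unlikely events on the boundary of its neighbourhood. Hence $o(n)$ violations at one ratio give exact satisfiability at any smaller ratio, unless a short contradictory cycle is present.

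## 1. Basic definitions and main results

Fix $k\ge2$ and a probability distribution $\mathsf P$ on the subsets of $\{0,1\}^k$. A *relation* is an element of its support. A random constraint is $R(x_1,\dots,x_k)$, where $R$ has law $\mathsf P$ and the $x_i$ are independent and uniform among $n$ variables. Negations can be built into $\mathsf P$, and smaller arities are obtained with dummy coordinates.

The instance $\Phi(n,m)$ consists of $m$ independent random constraints. We denote by $V(\Phi)$ the least number of constraints of $\Phi$ violated by a valuation. Integer parts are omitted, and "w.h.p." means with probability tending to $1$.

**Definition 1.** Let $\alpha$ be the expected number of ordered pairs $i\ne j$ such that $t_i=t_j$ for all $t\in R$. Define $\beta$ in the same way with $t_i\ne t_j$.

**Example 1.** For a nonempty $I_k\subseteq\{1,\dots,k-1\}$, the problem $CSP(I_k)$ of [7] has the single relation $\{t:\sum_i t_i\in I_k\}$. If $k\geq 3$, two coordinates can be equal and can be different, so $\alpha=\beta=0$.

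**Theorem 1.** *For every $k$ and $\mathsf P$ there is $r^*\in[0,\infty]$ with the following properties.*

1. *If $r>r^*$, there is $c>0$ such that $V(\Phi(n,rn))\ge cn$ with probability at least $1-e^{-cn}$ for large $n$.*
2. *If $0<r<r^*$ and $\beta=0$, then $\Phi(n,rn)$ is satisfiable w.h.p.*
3. *If $0<r<r^*$ and $\beta>0$, then $r(\alpha+\beta)<1$ and*
$$\lim_{n\to\infty}\mathbf P\big(\Phi(n,rn)\text{ is satisfiable}\big)=\left(\frac{1-r(\alpha+\beta)}{1-r(\alpha-\beta)}\right)^{1/4}.$$

The last formula extends the one known for 2-XORSAT [13].

**Corollary 1.** *For every $k\ge3$ and every nonempty $I_k\subseteq\{1,\dots,k-1\}$ there is a constant $0<r^*<\infty$ such that random $CSP(I_k)$ is w.h.p. satisfiable if $r<r^*$ and w.h.p. unsatisfiable if $r>r^*$. The same holds if each constraint is drawn on $k$ distinct variables.*

The constant is $r^*=\sup\{r:\bar V(r)=0\}$, where $\bar V$ is given by the following auxiliary result.

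**Theorem 2.** *For every $k$, $\mathsf P$ and $r\geq0$, the limit $\bar V(r)=\lim_n\mathbf E\,V(\Phi(n,rn))/n$ exists.*

## 2. Planted solutions and the limit of the optimum

### 2.1. Labelled matchings and their first moment

Fix an even $d$. Let $\mathcal M_n$ be the set of perfect matchings $G$ of the half-edges $x=(v,i)\in[n]\times[d]$. We call $v$ a *node* and $i$ a *port*, and write $G(x)$ for the partner of $x$. For a random matching, $D(G)=\log|\mathcal M_n|-H(G)$ is its relative entropy with respect to the uniform one.

An *alphabet* is a finite set $A$ with an involution $a\mapsto\bar a$, each letter being assigned a port. A *labelling* $\tau$ gives each half-edge a letter with the right port. It is *compatible* with $G$ if $\tau_{G(x)}=\bar\tau_x$ for all $x$. Its *profile* is the empirical law $p$ of the tuples $\tau_v=(\tau_{v,1},\dots,\tau_{v,d})$.

More generally, a profile is any law $p$ on such tuples for which the average $q$ of the $d$ marginals is invariant under the involution. By Stirling's formula, the number of compatible pairs $(G,\tau)$ with profile $p$, if not zero, is
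$$|\mathcal M_n|\,e^{n\Sigma(p)+O(\log n)},\qquad \Sigma(p)=H(p)-\tfrac d2H(q).\tag{1}$$
This is the star-edge entropy of [4, 6, 8].

A profile defines two random objects.

- Its *Markov process* is a labelled $d$-regular tree. The root has law $p$. Across a half-edge labelled $a$ lies a node drawn independently from $p$ conditioned to contain $\bar a$.
- Its *planted matching* $\hat G_N$ has $N$ nodes with independent labels of law $p$. We take a uniform maximal compatible matching, and pair the remaining half-edges arbitrarily. Their expected number is $O(\sqrt N)$.

Discard the letters with $q(a)=0$. A *channel* is a noisy observation of a letter of law $q$. We identify it with the law $\rho$ of the posterior, a law with mean $q$ on the simplex of $A$. The channel $o$ reveals nothing and the channel $\iota$ reveals the letter. For posteriors $m,m',m_j$ put
$$Z_\star=\sum_t p(t)\prod_{j=1}^d\frac{m_j(\bar t_j)}{q(t_j)},\qquad Z_e(m,m')=\sum_a\frac{m(a)m'(\bar a)}{q(a)},$$
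$$\zeta_i\,\hat m_i(a)=\frac1d\sum_{t:\,t_i=a}p(t)\prod_{j\ne i}\frac{m_j(\bar t_j)}{q(t_j)},$$
where $\zeta_i$ normalises $\hat m_i$. With $\Lambda(z)=z\log z$, define
$$I_\star(\rho)=\int\Lambda(Z_\star)\,d\rho^{\otimes d},\qquad I_e(\rho,\rho')=\int\Lambda(Z_e)\,d\rho\,d\rho',\qquad \mathcal B(\rho)=I_\star(\rho)-\tfrac d2I_e(\rho,\rho),$$
$$\int\phi\,d(T\rho)=\sum_i\int\zeta_i\,\phi(\hat m_i)\,d\rho^{\otimes(d-1)}.$$
All these maps are weakly continuous. The channel $T\rho$ observes a half-edge through its port and through independent $\rho$-observations of the $d-1$ half-edges facing the other ports of its node. Finally, for $0<\varepsilon<1$ let
$$B_\varepsilon(p)=\sup\{\mathcal B(\pi):\ \pi\text{ a channel},\ \pi=(1-\varepsilon)T\pi+\varepsilon o\}.$$

### 2.2. Proof of Theorem 2

Let $\Omega$ be a finite set of spins. The *cost* of $\sigma\in\Omega^n$ on $G$ is the sum, over the half-edges, of a fixed function of the ports and spins at the two ends of the edge. Let $\mathrm{opt}(G)$ be the least cost, and let $c_*=\liminf\mathbf E\,\mathrm{opt}(G_n)/n$ for uniform $G_n$.

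Three lemmas, proved in the appendices, show that $c_*$ is a limit. The first extracts a good profile from a favourable sequence of sizes. The second bounds $B_\varepsilon(p)$, a quantity in which the size no longer appears. The third returns to all large sizes.

**Lemma 1.** *For every $\eta>0$ there is a profile $p$ such that:*

*(a) $\mathbf E\,\mathrm{opt}(\hat G_N)\le(c_*+\eta)N+o(N)$;*

*(b) along some sequence of sizes, there are random compatible pairs $(G'_n,\tau_n)$ with $D(G'_n)\le\eta n$ that converge locally, in probability, to the Markov process of $p$.*

**Lemma 2.** *If $p$ satisfies (b), then $B_\varepsilon(p)\le\eta+dH_2(\varepsilon)+2d\varepsilon\log|A|$, where $H_2$ is the binary entropy.*

**Lemma 3.** *For every profile, $\limsup_N D(\hat G_N)/N\le B_\varepsilon(p)+d\varepsilon\log|A|$.*

Letting $\varepsilon\to0$ gives $\limsup D(\hat G_N)/N\le\eta$. Switching two edges changes $\mathrm{opt}$ by $O(1)$, so the Azuma–Hoeffding argument gives $\log\mathbf E\,e^{-s(\mathrm{opt}(G_N)-\mathbf E\,\mathrm{opt}(G_N))}\le Cs^2N$. By the variational formula for relative entropy,
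$$\mathbf E\,\mathrm{opt}(G_N)\le\mathbf E\,\mathrm{opt}(\hat G_N)+D(\hat G_N)/s+CsN.$$
Take $s=\sqrt\eta$ and let $\eta\to0$. Thus $\mathbf E\,\mathrm{opt}(G_N)/N\to c_*$.

We return to the CSP. Adding a constraint changes $V$ by at most $1$, and adding a variable changes $\mathbf EV$ by $O(1)$. So we may assume that $\mathsf P$ and $r=b/a$ are rational, with $a,b$ even and every $b\mathsf P(R)$ an integer, and that there are $an$ variables.

Let each node carry $a$ variables with $K$ ports each, and $b\mathsf P(R)$ constraints of each relation $R$ with $k$ ports each. Its spin lists the values of its variables and a claimed value for each constraint port. We pay $1$ for each constraint violated by its claimed values. We also pay $1$ for each constraint port matched to a variable whose value differs from the claim. After optimising the claims, a constraint whose ports all lead to variables costs $1$ if it is violated and $0$ otherwise. Any other constraint costs at most $1$.

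Reveal the partners of the constraint ports one at a time. Each is within $O(1/K)$, in total variation, of a uniform variable. Hence
$$|\mathbf E\,\mathrm{opt}(G_n)-\mathbf EV(\Phi(an,bn))|=O(n/K+\sqrt n).$$
Letting $n\to\infty$ and then $K\to\infty$ proves Theorem 2. ∎

## 3. From few violated constraints to none: proof of Theorem 1

The function $\bar V$ is nondecreasing. Part 1 follows from Theorem 2 and the bounded differences inequality.

Two cases are degenerate. If one constant tuple belongs to all relations, every instance is satisfiable, $r^*=\infty$ and $\beta=0$. Otherwise, suppose that some coordinate of some relation $R$ misses a value, say $1$. Take a constraint that forbids $(0,\dots,0)$, and put each of its variables at that coordinate of a new copy of $R$. This unsatisfiable tree occurs linearly often as a component, so $r^*=0$. From now on we assume:

- **(H1)** each constant tuple is missing from some relation;
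- **(H2)** in each relation, each coordinate takes both values.

Let $p_0$ be the least probability of a relation. We let constraints arrive as a Poisson process of rate $1$, call $\Phi_t$ the instance at time $t$, and put $V_t=V(\Phi_t)$. Then $\mathbf EV_{rn}/n\to\bar V(r)$.

### 3.1. Implications and odd cycles

Paths and cycles are taken in the incidence multigraph of variables and constraints. A path is *forcing* if some value of its first variable determines, one constraint after the other, all the variables on it. The empty path is forcing. By (H2), once both values are possible at a variable of the path, they remain possible further on. So on a path that is not forcing, every pair of values at the ends extends to a solution.

Let $M_{ab}$ be the expected number of ordered pairs $i\neq j$ such that $t_i=a$ implies $t_j=b$ in $R$. Let $\lambda$ be the spectral radius of $M$. Contraposition gives $M_{00}=M_{11}$. Both row sums are at least $\alpha+\beta$, so $\lambda\ge\alpha+\beta$.

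**Lemma 4.** *If $r\lambda>1$, then $\bar V(r)>0$.*

*Proof.* Choose $r_1<r$ and $\gamma>0$ with $r_1(1-2\gamma)^{k-1}\lambda>1$, and let $K$ be large. In $\Phi_{r_1n}$, take an untouched variable $z$ and split its constraints at random into two classes. Run unit propagation from $z=0$ starting with one class, then from $z=1$ starting with the other. Use only constraints whose other variables are distinct and untouched, and stop a run once it has forced $K$ variables. If both runs succeed, call what they found a *gadget*. Repeat.

While fewer than $\gamma n$ variables are touched, each run dominates a supercritical branching process with a thinned first step. This holds for both starting values, since either $M$ is irreducible or $\lambda=M_{00}=M_{11}$. So an attempt succeeds with probability bounded below independently of $K$. It touches $O(K)$ variables on average, with bounded variance. Thus w.h.p. we get $J=cn/K$ disjoint gadgets, with $c>0$ independent of $K$.

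A valuation violating fewer than $J/2$ constraints satisfies at least $J/2$ gadgets entirely. It therefore extends one of at most $3^J$ partial valuations, each giving a common value to at least $cn/4$ variables. By (H1), the number of constraints arriving in $(r_1n,rn]$ that violate a given one is Poisson with mean at least $c'n$, where $c'=(r-r_1)p_0(c/4)^k$. It is below $c'n/2$ with probability at most $e^{-c'n/8}$. For large $K$, a union bound gives $V_{rn}\ge\min(J/2,c'n/2)$ w.h.p. ∎

So $r\lambda<1$ whenever $r<r^*$.

Call a cycle *odd* if each of its constraints forces its two cycle positions to be equal or forces them to differ, the latter an odd number of times. An odd cycle is unsatisfiable. Every other cycle is satisfiable. This is clear if all its links are bijections. Otherwise, by (H2), some starting value can reach both values after one turn. By (H2) again, a connected instance with a single cycle, not odd, is satisfiable.

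By the method of moments, the numbers of odd cycles with $\ell=1,2,\dots$ constraints in $\Phi_{rn}$ converge to independent Poisson variables of means $r^\ell[(\alpha+\beta)^\ell-(\alpha-\beta)^\ell]/(4\ell)$. These means bound the expectations for every $n$, and are summable for $r<r^*$. Therefore
$$\mathbf P(\Phi_{rn}\text{ has no odd cycle})\to\left(\frac{1-r(\alpha+\beta)}{1-r(\alpha-\beta)}\right)^{1/4}.\tag{2}$$

### 3.2. Two lemmas on pins

Let $S$ be a set of valuations of some set of variables. A *pin* fixes one variable to one value; a random pin has both uniform. Let $L$ be a large integer. Call $S$ *robust* if $L$ independent random pins empty it with probability at most $1/L$.

The first lemma is the replacement argument of [16, 9, 19], applied to pins.

**Lemma 5.** *Let random constraints on the variables of $S$ arrive at rate at least $1/2$. If $S$ is not robust, it is still nonempty after time $L^{3k+5}$ with probability at most $e^{-L}$.*

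*Proof.* Suppose that a fraction $2b$ of the variables is constant on a nonempty set $S'$. A pin empties $S'$ with probability $b\le1/2$. By (H1), a constraint does so with probability at least $p_0b^k$. If $b\ge L^{-3}$, a period of length $L^{3k+1}$ therefore empties $S'$ with probability at least $1/2$. So, for any set, replacing a pin by such a period lowers the probability of emptying it by at most $L^{-3}$.

Replace the $L$ pins one at a time, conditioning on everything else. Then time $L^{3k+2}$ empties $S$ with probability at least $1/L-1/L^2\ge1/(2L)$. Repeat this $2L^2$ times. ∎

A list of pins is *critical* for $S$ if it empties $S$, while omitting any one of its pins leaves a robust set.

**Lemma 6.** *For every $S$ and $1\le j\le L/2$, a list of $j$ random pins is critical with probability at most $2/\binom{L+j}{j}$.*

*Proof.* Append $L$ random pins. Suppose the first $j$ are critical. With probability at least $1-j/L\ge1/2$, omitting any one of them from the long list leaves a nonempty set. The first $j$ pins are then the unique minimal sublist that empties $S$. By exchangeability, this has probability at most $1/\binom{L+j}j$. ∎

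### 3.3. Persistent violations are rare

Fix $r'<r^*$. For $1\le g\le\sqrt n$, call a constraint $C$ of $\Phi_t$ *persistent* if some optimal valuation of $\Phi_t$ violates $C$ and satisfies all constraints arriving in $(t,t+g]$. Let $Y_t$ be the number of persistent constraints. Note that
$$V_{t+g}=V_t\quad\Longrightarrow\quad V_t\le Y_t.\tag{3}$$

**Lemma 7.** *Let $L=\lfloor g^{1/(3k+6)}\rfloor$. Uniformly in $t\le r'n$ and $g$,*
$$\mathbf EY_t=O(ng^{-5}+1),\qquad \mathbf E\big[Y_t;\ \Phi_t\text{ has no odd cycle}\big]=O(ng^{-5}+L^{-1/4}).$$

*Proof.* We may assume $g$ large. Put $s=\lfloor L^{1/4}\rfloor$ and $w=30k+61$. By the Mecke formula, $\mathbf EY_t$ is $t$ times the probability that an extra random constraint $C$, added to $\Phi_t$, is persistent.

*The neighbourhood.* To *open* a variable is to reveal all constraints of $\Phi_t$ containing it. The variables of $C$ are the first *seeds*. In one generation, we open every variable reached from a seed by a forcing path of the exploration tree. The new variables met but not opened are the next seeds. A variable met a second time is not treated again.

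After $w$ generations we have an instance $\mathcal N\ni C$. Its unopened variables form its *boundary*. Since $r'\lambda<1$, each generation is dominated by subcritical branching processes whose offspring have all moments finite. So the size $|\mathcal N|$, counting variables and constraints, has all its moments bounded. Consequently:

- $|\mathcal N|>s$ has probability $O(g^{-5})$;
- $\mathcal N$ contains a cycle with probability $O(\mathbf E|\mathcal N|^2/n)=O(1/n)$;
- $|\mathcal N|\le s$ with at least two cycles has probability $O(s^4/n^2)=O(L^{-1/4}/n)$.

Condition on the opened variables and on the shape of $\mathcal N$, with $|\mathcal N|\le s$. It suffices to show that $C$ is persistent with conditional probability $O(g^{-5})$ if $\mathcal N$ is a tree, and $O(L^{-1/4})$ if it has a single cycle, not odd.

*Repairs in a tree.* Let $\sigma$ witness persistence, and let $B$ be a set of fewer than $w$ boundary variables. We claim that some valuation $\xi$ of $\mathcal N$ agrees with $\sigma$ on $B$, satisfies $C$, and satisfies every constraint of $\mathcal N$ that $\sigma$ satisfies.

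Drop the constraints violated by $\sigma$, and pin $B$ according to $\sigma$. The subtree below each seed is satisfiable, by $\sigma$. Call the seed *rigid* if this subtree allows it only one value.

A rigid seed $v$ outside the boundary has at least two rigid seeds below it in the next generation. Indeed, if there is only one, the path to it is not forcing, so either value of $v$ extends along this path. By (H2) it extends to the rest of the generation, and the other seeds accept any value. The case of no rigid seed is the same without the path.

So a rigid variable of $C$ would require $2^w$ pins. None is rigid, and the claim follows.

*The outside.* Let $\Phi^\circ$ consist of the constraints of $\Phi_t$ outside $\mathcal N$. The valuation $\sigma$ violates $V(\Phi^\circ)+h$ of them, for some $0\le h\le s$. Cut $s$ consecutive blocks of length $L^{3k+5}$ from $(t,t+g]$.

For given $h$, let $S_i$ be the set of valuations of the unopened variables that violate at most $V(\Phi^\circ)+h$ constraints of $\Phi^\circ$ and satisfy the constraints on unopened variables arriving in the first $i$ blocks. Then $S_0\supseteq\dots\supseteq S_s$, and for the right $h$ they all contain the restriction of $\sigma$. The boundary variables are uniform, distinct and independent of these sets. At the cost of a factor $2$ we may treat them as independent of each other.

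Consider all sets obtained from some $S_i$, $i<s$, for some $h$, by pinning part of the boundary. By Lemma 5, except with probability $(s+1)^23^se^{-L}=O(g^{-5})$, each of them that survives the next block is robust. Assume this.

*A failed repair gives a critical list.* No element of $S_0$ agrees with $\xi$ on the whole boundary, since together with $\xi$ it would beat $\sigma$. Let $\mu_i$ be the least size of a set $Q$ of boundary variables outside $B$ such that no element of $S_i$ agrees with $\xi$ on $B\cup Q$. Because of $\sigma$,
$$s\ge\mu_0\ge\dots\ge\mu_s\ge1.$$
So $\mu_i=\mu_{i+1}$ for some $i$. Take a smallest $Q$ for this $i$. Omitting any one of its pins leaves a set that survives the next block, hence a robust set. Thus $\xi|_Q$ is critical for $S_i$ pinned according to $\sigma$ on $B$.

*Counting.* Start with $B=\emptyset$, add $Q$ to $B$, and repeat with a new repair until $|B|\ge w$. We take a union bound over $h$ and, in each round, over $i$, the values on $B$, the positions of $Q$ and its values. Different rounds test disjoint groups of boundary variables, so Lemma 6 applies conditionally on the earlier rounds. A round with $|Q|=j$ contributes a factor at most
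$$s\,2^w\binom sj2^j\cdot\frac{2}{\binom{L+j}{j}}\le\Big(\frac{2^{w+2}s^2}{L}\Big)^j.$$
An integer $J$ has at most $2^J$ compositions, so the total is at most
$$(s+1)\sum_{J\ge w}\big(2^{w+3}s^2/L\big)^J=O(L^{1/4-w/2})=O(g^{-5}).$$

If $\mathcal N$ has a single cycle, not odd, let $\xi$ be a solution of $\mathcal N$ and play one round with $B=\emptyset$. The same count gives $O(s^3/L)=O(L^{-1/4})$. ∎

### 3.4. Proof of Theorem 1 and its Corollary

As in [19, 20], we bound the time spent with few violations. Let $r<r'<r^*$. Let $\Theta$ be the measure of the set of times $t\le r'n$ at which $\Phi_t$ is unsatisfiable but has no odd cycle. Fix a small $\varepsilon>0$ and a large $j_0$.

For $j\le n$, take $g=\sqrt{n/j}$. The times with $j\le V_t<2j$ and $V_{t+g}\neq V_t$ have measure at most $jg$. By (3), Lemma 7 and Markov's inequality, the expected time before $r'n$ spent with $j\le V_t<2j$ is at most
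$$jg+O\big(n(ng^{-5}+1)/j\big)=O\big(\sqrt{jn}+n/j\big).$$
Summing over dyadic scales, the range $j_0\le V_t\le\varepsilon n$ contributes $O(n\sqrt\varepsilon+n/j_0)$ to $\mathbf E\Theta$.

The range $V_t>\varepsilon n$ contributes $o(n)$, because $\bar V(r')=0$. The range $1\le V_t<j_0$ contributes $j_0\sqrt n+o(n)$, by (3) and the second estimate of Lemma 7 with $g=\sqrt n$. Hence $\mathbf E\Theta=o(n)$.

If $\Phi_{rn}$ is unsatisfiable and $\Phi_{r'n}$ has no odd cycle, then $\Theta\ge(r'-r)n$. Therefore
$$\mathbf P(\Phi_{r'n}\text{ has no odd cycle})-o(1)\le\mathbf P(\Phi_{rn}\text{ is satisfiable})\le\mathbf P(\Phi_{rn}\text{ has no odd cycle}).$$
Apply (2) and let $r'\downarrow r$. Satisfiability is monotone and the limit is continuous in $r$, so the result passes from the Poisson model to $\Phi(n,rn)$. This proves Theorem 1.

For $CSP(I_k)$, (H1) and (H2) hold and $\beta=0$. If $r<1/(k(k-1))$, all but $o(n)$ constraints lie in tree components, so $r^*>0$. Every valuation violates a random constraint with probability at least $2^{-k}$, so the first moment gives $r^*<\infty$. Finally, requiring distinct variables in each constraint amounts to conditioning on an event of probability bounded away from $0$. This proves Corollary 1. ∎

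## 4. Discussion

The characteristic solutions of [7] can be read in terms of planting. At a characteristic density, true and false variables of the planted instance have the same degree distribution. When the second moment succeeds, the planted instance has bounded relative entropy with respect to the uniform one. Lemmas 1 to 3 show that a relaxed form of this strategy is always optimal. One must prescribe a finite local profile instead of the density of ones alone, and accept an arbitrarily small relative entropy per variable.

The profile is obtained by compactness, so we get no numerical value of $r^*$ and no rate of convergence. We say nothing about $r=r^*$. The proof of Theorem 2 works over any finite domain. Section 3 uses that the domain is boolean, notably in Lemma 5, and the analogue of Theorem 1 for larger domains is not proved here.

## Appendix A. Proof of Lemma 1

**Views.** For $x=(v,i)$ put $U^0_x=(i,\sigma_v)$ and $U_x^{j+1}=\big(U^0_x,(U^j_{G(v,i')})_{i'\ne i}\big)$. The *$j$-labelling* of $(G,\sigma)$ is $x\mapsto(U^j_x,U^j_{G(x)})$, the involution exchanging the two entries. Its profile is the *$j$-profile*. If $G'$ is compatible with this labelling then, by induction on the depth, $(G',\sigma)$ has the same $j$-labelling. So (1) also counts the pairs $(G,\sigma)$ with a given $j$-profile, when there is one.

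A *limit* $\nu$ is a limit, as $n\to\infty$, of sequences of $j$-profiles, in the compact product topology. Let $\Sigma_j(\nu)$ be the value of $\Sigma$ on its $j$-th term. The $(j+1)$-profile determines the $j$-profile, so $\Sigma_j$ is nonincreasing in $j$. The function $f=\inf_j\Sigma_j$, a form of Bowen's invariant [8], is upper semicontinuous. If the $j$-profile of a random pair converges in probability to that of $\nu$, then (1) gives
$$H(G,\sigma)\le\log|\mathcal M_n|+n\Sigma_j(\nu)+o(n).\tag{4}$$All random matchings below have $D(G)=O(n)$. They are therefore locally tree-like w.h.p., because a uniform matching has linearly many cycles of a fixed length with probability $e^{-\Omega(n\log n)}$.

**The starting point.** Work along sizes attaining $c_*$. Choose $\gamma>0$ with $\log|\Omega|\le\gamma\eta$. Take $G$ uniform and draw $\sigma$ with probability $e^{-\gamma\,\mathrm{cost}}/Z(G)$. The expected cost is at most $(c_*+\eta+o(1))n$.

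Along a subsequence, the law of the sequence of profiles converges. Its support contains some $\nu$ of cost at most $c_*+\eta$ per node. Condition on neighbourhoods of $\nu$ that shrink slowly enough to have probability $e^{-o(n)}$. Then $(G,\sigma)$ converges to $\nu$, and the explicit form of its law gives
$$H(G,\sigma)=\log|\mathcal M_n|+\mathbf E[\log Z(G)+\gamma\,\mathrm{cost}(G,\sigma)]-o(n).\tag{5}$$
The bracket is nonnegative, so $f(\nu)\ge0$ by (4).

Fix a large $\ell$. Let $\tau$ denote the $\ell$-labelling and $p$ the $\ell$-profile of $\nu$. Labels record the spins and ports at both ends of an edge, so (a) holds. For limits $\nu'$ with $\ell$-profile $p$, put $\Delta(\nu')=\Sigma(p)-f(\nu')\geq0$. Note that $\Delta(\nu)\to0$ as $\ell\to\infty$.

**Distance from the Markov process.** For $j\ge\ell$ and a uniform half-edge $x$, let
$$J_j(\nu')=I(U_x^j;U^j_{G(x)}\mid\tau_x).$$
If all $J_j$ vanish, the two sides of each edge are independent given its label, and the labels form the Markov process of $p$.

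Write $Y_i=U^j_{G(v,i)}$. The pair $(\tau_v,Y_{<i})$ is a function of $(\tau_{v,i},U^{j+1}_{v,i})$. The chain rule therefore gives
$$H(\sigma_v,Y_1,\dots,Y_d)\ge H(p)+d\big[H(U^j_{G(x)}\mid\tau_x)-J_{j+1}\big].$$
Also $H(U^j_x,U^j_{G(x)})\le H(q)+2H(U^j_{G(x)}\mid\tau_x)$. Hence $\Sigma_j\ge\Sigma(p)-dJ_{j+1}$, and
$$\Delta(\nu')\le d\sup_jJ_j(\nu').\tag{6}$$

**One rewiring step.** Consider random pairs converging to $\nu'$. Mark each edge independently with probability $\vartheta$, and cut the marked edges. The *type* of a cut half-edge consists of its label and its depth $j$ view in the cut graph.

Let $\kappa$ be the empirical law of the ordered pair of types on a marked edge. Let $\kappa'$ have the same marginals, with the two types independent given the label. Then $H(\kappa')-H(\kappa)$ is the relative entropy of $\kappa$ with respect to $\kappa'$. It converges in probability to a number $J$, and $J\to J_j(\nu')$ as $\vartheta\to0$. Round $\kappa'$ by $O(1/n)$ to the table of an actual compatible pairing.

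For each pair of types in excess in $\kappa$ over $\kappa'$, release a uniform subset of its marked edges, of the size of the excess. Restore the other marked edges. Pair the released half-edges uniformly, subject to reaching the table $\kappa'$. This operation has three properties.

*It changes few edges.* By Pinsker's inequality, their expected number is at most $\frac{\vartheta dn}2\sqrt{J/2}+o(n)$.

*It raises $H(G,\sigma)$ by at least $\frac{\vartheta dn}2J-o(n)$.* Condition on the cut graph, $\tau$ and $\kappa$. The operation commutes with type-preserving permutations of the cut half-edges, which act transitively on the pairings with a given table. So it sends the uniform pairing with table $\kappa$ to the uniform pairing with table $\kappa'$. By data processing, it raises the entropy of any random pairing with table $\kappa$ by at least the logarithm of the ratio of the two numbers of pairings. With $F$ marked edges, this is $F(H(\kappa')-H(\kappa))+O(\log n)$. Finally, the conditional entropy of the marks given $(G,\sigma)$ is $\frac{dn}2H_2(\vartheta)$ before the operation, and at most that afterwards.

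*It is local.* Explore the output from one or two random half-edges. Each new edge leads to an asymptotically independent uniform released half-edge of a given type. So the $j'$-profile of the output converges in probability, and its limit depends only on the limiting $j''$-profile of the input, for some finite $j''$. Call the resulting limit $\nu''$.

Now apply the step to a uniform pair with a prescribed $j''$-profile tending to that of $\nu'$. Its entropy is at least $\log|\mathcal M_n|+nf(\nu')-o(n)$. The last two properties and (4) give $\Sigma_{j'}(\nu'')\ge f(\nu')+\vartheta dJ/2$ for every $j'$. That is,
$$\Delta(\nu'')\le\Delta(\nu')-\vartheta dJ/2.\tag{7}$$

**Conclusion.** Call $\nu'$ *reachable* if there are random matchings $G'$, compatible with the $\ell$-labelling of our original $(G,\sigma)$, such that $(G',\sigma)$ converges to $\nu'$, $H(G',\sigma)\ge H(G,\sigma)-o(n)$, and
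$$\limsup\mathbf E|G'\setminus G|/n\le2\sqrt d\,\big(\sqrt{\Delta(\nu)}-\sqrt{\Delta(\nu')}\big).$$
The reachable set contains $\nu$. It is closed, by a diagonal argument and lower semicontinuity of $\Delta$. So it contains a minimiser $\nu'$ of $\Delta$.

Suppose some $J_j(\nu')$ is positive. By (6) we can choose $j$ and $\vartheta$ with $J>\Delta(\nu')/(2d)$. By (7), $\Delta(\nu'')<\Delta(\nu')$, and the number of edges changed, divided by $n$, is asymptotically at most
$$\frac{\Delta(\nu')-\Delta(\nu'')}{\sqrt{2J}}\le2\sqrt d\,\big(\sqrt{\Delta(\nu')}-\sqrt{\Delta(\nu'')}\big).$$
Then $\nu''$ is reachable, a contradiction. Thus $\nu'$ is the Markov process.

The Gibbs variational inequality gives $H(\sigma\mid G')\le\mathbf E[\log Z(G')+\gamma\,\mathrm{cost}(G',\sigma)]$. The bracket changes by $O(\gamma)$ per changed edge. With (5), this yields
$$D(G')\le O\big(\gamma\sqrt{\Delta(\nu)}\big)\,n+o(n),$$
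where the implied constant does not depend on $\ell$. For large $\ell$ we obtain (b). ∎

## Appendix B. Proof of Lemma 2

Write $\rho\preceq\rho'$ if $\int\phi\,d\rho\le\int\phi\,d\rho'$ for all continuous convex $\phi$. By Blackwell's theorem, this holds exactly when the observation $\rho$ can be simulated from $\rho'$. In particular $T$ is monotone.

Let $\pi=(1-\varepsilon)T\pi+\varepsilon o$, and put $T_\varepsilon\rho=(1-\varepsilon)T\rho+\varepsilon\iota$. The channels $\pi_t=T_\varepsilon^t\pi$ increase to a fixed point $\pi^+$ of $T_\varepsilon$.

**The value of $\mathcal B$ barely decreases.** This is a potential argument of the kind used in [18]. The number $I_e(\rho,\rho')$ is the mutual information between observations of the two ends of an edge. Let $X,Y$ be degraded versions of such observations $X',Y'$, with channels $\rho\preceq\rho'$ and $\mu\preceq\mu'$. The chain rule gives
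$$I_e(\rho'-\rho,\mu'-\mu)=I(X';Y'\mid X,Y)\ge0.\tag{8}$$

Let $\delta$ be a difference of two channels. We have $Z_\star=d\,\zeta_i\,Z_e(\hat m_i,m_i)$, and $\delta$ annihilates affine functions. So the derivative of $\mathcal B$ at $\rho$ in direction $\delta$ is $d\,I_e(T\rho-\rho,\delta)$.

Take $\delta=\pi_{t+1}-\pi_t$ and $\rho$ on the segment from $\pi_t$ to $\pi_{t+1}$. Then $T_\varepsilon\rho\succeq\pi_{t+1}\succeq\rho$, and
$$T\rho-\rho=(T_\varepsilon\rho-\rho)+\varepsilon(T\rho-o)-\varepsilon(\iota-o).$$
By (8), the derivative is at least $-d\varepsilon I_e(\iota-o,\delta)$. Summing over $t$,
$$\mathcal B(\pi^+)\ge\mathcal B(\pi)-d\varepsilon\log|A|.\tag{9}$$

**Stability.** Let $\|\rho-\rho'\|$ be the supremum of $|\int\phi\,d(\rho-\rho')|$ over continuous convex $\phi$ with values in $[-1,0]$. Integrated over all inputs but one, $\zeta_i\phi(\hat m_i)$ is again such a function of the remaining input. Changing one input at a time gives $\|T\rho-T\rho'\|\le d^2\|\rho-\rho'\|$.

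Let $q_0=\min q$. A convex $\phi$ vanishing at the vertices of the simplex satisfies $\phi(q)/q_0\le\phi\le0$ and $\int\phi\,d(\iota-o)=|\phi(q)|$. Hence $\|\rho-\pi^+\|\le\varepsilon q_0/d^2$ implies
$$T_\varepsilon\rho\succeq(1-\varepsilon)T\pi^++\varepsilon o\succeq\pi.$$
By monotonicity,
$$\rho\preceq\pi^+\ \text{ and }\ \|\rho-\pi^+\|\le\varepsilon q_0/d^2\quad\Longrightarrow\quad T_\varepsilon^t\rho\to\pi^+.\tag{10}$$

**The messages are functions of the tree.** This property is called endogeny in [3]. In the Markov process, mark each half-edge independently with probability $\varepsilon$. Consider the half-tree behind a half-edge $x$, and the half-edges $y$ in it that point towards $x$.

Since $\pi^+$ is a fixed point, Kolmogorov's theorem provides messages $m_y$ with two properties. First, $m_y$ is the point mass at $\tau_y$ if $y$ is marked, and is obtained from the incoming messages by the formula for $\hat m_i$ otherwise. Second, given the labels and marks above depth $t$, the messages at depth $t$ are independent $\pi^+$-observations.

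Erase each depth $t$ message independently with probability $1-s$. Let $m^{t,s}$ be the resulting posterior at $x$, and $u_t(s)=\mathbf E|m^{t,s}|^2$. By (10), $u_t(1)-u_t(s_0)\to0$ for some $s_0<1$. So there are $s_t\in[s_0,1]$ with $u_t'(s_t)\to0$.

Let $m^{t,s}_{-y}$ be the posterior with $y$ also erased. The Efron–Stein inequality, and differentiation of $u_t$, give
$$\mathbf E\,\mathrm{Var}(m^{t,s}\mid\text{labels and marks above depth }t)\le\sum_y\mathbf E|m^{t,s}-m^{t,s}_{-y}|^2=s\,u_t'(s).$$
Moreover $\mathbf E|m_x-m^{t,s_t}|^2=u_t(1)-u_t(s_t)\to0$. Thus $m_x$ is a measurable function of the labels and marks behind $x$. This function defines a message on every half-edge of the full tree.

**Counting.** Choose a finite partition of the simplex that refines its partition into relative interiors of faces. Convex functions with values in $[-1,0]$ are uniformly Lipschitz on compact subsets of each relative interior. So we can choose the partition so that the channel $\rho$, which reveals only the cell of a $\pi^+$-posterior, satisfies the hypothesis of (10).

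Let $X_x$ consist of the port of $x$, its mark and the cell of $m_x$. Let $Y^t_x$ be the tree of the values of $X$ behind $x$ down to depth $t$, and let $\rho_t$ be its channel. Then $T^t_\varepsilon\rho\preceq\rho_t\preceq\pi^+$, so $\rho_t\to\pi^+$. Also
$$\mathbf E\big|m_x-\mathbf E[m_x\mid Y_x^t]\big|^2=\int|m|^2\,d(\pi^+-\rho_t)\to0.$$
So $m_x$ is a function of $Y_x^\infty$. At an unmarked half-edge, $X_x$ is therefore determined by its port and the incoming $Y^\infty$.

Let $p_t$ be the profile of the labelling $x\mapsto(Y^t_x,Y^t_{G(x)})$. Write "in" and "out" for the incoming and outgoing values of $Y^t$ at a node. We have
$$H(\mathrm{in})=dH(Y^t_x)-I_\star(\rho_t),\qquad H(Y^t_x,Y^t_{G(x)})=2H(Y^t_x)-I_e(\rho_t,\rho_t).$$
Hence, as $t\to\infty$,
$$\Sigma(p_t)=H(\mathrm{out}\mid\mathrm{in})-\mathcal B(\rho_t)\le dH_2(\varepsilon)+d\varepsilon\log|A|-\mathcal B(\pi^+)+o(1).\tag{11}$$

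Fix $t$. Approximate $X$ by a function of bounded depth, and apply it to $(G'_n,\tau_n)$ with independent marks. This shows that w.h.p. $G'_n$ has a compatible labelling with profile arbitrarily close to $p_t$. By (1), $\liminf D(G'_n)/n\ge-\Sigma(p_t)$. So $\Sigma(p_t)\ge-\eta$, and the lemma follows from (9) and (11). ∎

## Appendix C. Proof of Lemma 3

We use the cavity scheme of [2], with pinning as in [11].

**The observation.** Take the labels and the maximal compatible matching that define $\hat G_N$. Add dummies to reach $dN/2$ edges, and number and orient them at random. Keep each node with probability $x$ and each edge number with probability $y$. Reveal the label of each kept node with probability $\theta$, where $\theta$ is uniform on $[0,N^{-1/2}]$.

The observation $O$ consists of $\theta$, the kept nodes, the revealed labels and one report for each kept number. The report is the edge itself if both its nodes are kept, and a blank otherwise. Let $h_N(x,y)$ be the conditional entropy, given $O$, of the labels of the kept nodes. By the Azuma–Hoeffding inequality, all counts of nodes and edges used below are within $N^{2/3}$ of their means, except with probability $O(N^{-10})$.

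**Scaling.** We claim that
$$h_N(x,y)=h_{xN}(1,xy)+o(N).\tag{12}$$
Ignoring the revealed labels and the edge numbers changes either side by $o(N)$. In both models, the labelled visible graph is uniform given its numbers of nodes and edges of each label, and these numbers agree up to $O(N^{2/3})$. Deleting $O(N^{2/3})$ random nodes and edges of suitable labels makes the two laws equal. What is deleted has entropy $O(N^{2/3}\log N)$, which proves (12).

From now on $xy=1-\varepsilon$ and $x\in[x_1,x_2]$, for fixed $1-\varepsilon<x_1<x_2<1$. All estimates are uniform in $x$. A half-edge of a kept node is *free* if it lies on no visible edge. Free half-edges form a fraction $\varepsilon+o(1)$ of those of kept nodes, and their labels have frequencies $q+o(1)$. Let $\mu$ be the empirical law of their posteriors $m_z$ given $O$, and put $\pi=(1-\varepsilon)\mu+\varepsilon o$.

**Pinning.** For kept nodes $v_1,\dots,v_j$, differentiation in $\theta$ gives
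$$-\partial_\theta H(\tau_{v_1},\dots,\tau_{v_j}\mid O)\ge\sum_{v\text{ kept}}I(\tau_{v_1},\dots,\tau_{v_j};\tau_v\mid O).$$
So this information is $O(N^{-1/2})$ on average over $\theta$ and $v$. By Pinsker's inequality, the posterior of $d+1$ random free half-edges is within $o(1)$, in mean total variation, of the product of its marginals.

**Derivatives.** Condition on $O$ and on the labels of the kept nodes. The other nodes are exchangeable, as are the edge numbers not kept, and the free half-edges of a given label. By concentration of the counts, outside an event of probability $O(N^{-5})$ the following laws hold, up to uniformly small errors in their bounded densities.

- A new edge number gives a visible edge with probability $x^2$. Its ends $(z,z')$ then have density $\mathbf 1[\tau_{z'}=\bar\tau_z]/q(\tau_z)$ relative to two uniform free half-edges.
- A new node has a label of law $p$. Independently, each of its ports is left free with probability $\varepsilon$, and is otherwise joined to a uniform compatible free half-edge.

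The exceptional event contributes $o(1)$ to the entropies below. By pinning, averaging over the labels given $O$ turns these densities into $Z_e(m_z,m_{z'})$ and $Z_\star$, a free port having message $q$. So a new edge number carries information
$$x^2\,\mathbf E[H(q)-I_e(\mu,\mu)]+o(1)$$
about the labels. A new node brings entropy at most $H(p)$, and its edges carry information
$$d(1-\varepsilon)H(q)-\mathbf EI_\star(\pi)+o(1).$$

There are $N$ nodes and $dN/2$ edge numbers, and $I_e(\pi,\pi)=(1-\varepsilon)^2I_e(\mu,\mu)$. Differentiating along $y=(1-\varepsilon)/x$ gives
$$\frac1N\frac{dh_N}{dx}\le H(p)-\tfrac d2(1-\varepsilon)H(q)+\mathbf E\big[I_\star(\pi)-\tfrac d2(1-\varepsilon)I_e(\mu,\mu)\big]+o(1),$$
and hence
$$\frac1N\frac{dh_N}{dx}\le\Sigma(p)+d\varepsilon\log|A|+\mathbf E\mathcal B(\pi)+o(1).\tag{13}$$

**The fixed point equation.** Fix a continuous $\phi$ and put $\Psi(O)=\int\phi\,d(\mu-T\pi)$. Add a random new node, obtaining $O^+$. Choose one of its half-edges $z$ uniformly, and condition on $z$ being free. The pair $(O^+,z)$ is within $o(1)$, in total variation, of an observation with a uniform free half-edge. Therefore
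$$\mathbf E\Big[\Psi(O^+)\Big(\phi(m_z)-\int\phi\,d\,T\pi(O^+)\Big)\Big]=\mathbf E\Psi^2+o(1).$$

On the other hand, pinning and the law of the new node give two facts. Given $O$, the posterior $m_z$ has asymptotically the law $T\pi(O)$. And the new node changes the posterior of a random old free half-edge by $o(1)$, so that $\mu(O^+)-\mu(O)\to0$ weakly in probability. The left side is thus $o(1)$, and $\Psi\to0$ in probability.

Every distributional limit of $\pi$ is therefore almost surely a channel with $\pi=(1-\varepsilon)T\pi+\varepsilon o$. By compactness, $\mathbf E\mathcal B(\pi)\le B_\varepsilon(p)+o(1)$.

**Conclusion.** Put $K=\Sigma(p)+B_\varepsilon(p)+d\varepsilon\log|A|$ and $\bar h=\limsup h_N(1,1-\varepsilon)/N$. Integrating (13) and using (12) gives $x_2\bar h\le x_1\bar h+(x_2-x_1)K$, so $\bar h\le K$.

The half-edges paired arbitrarily, and the revealed labels, have entropy $o(N)$. Hence
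$$H(\tau\mid\hat G_N)\le h_N(1,1-\varepsilon)+o(N)\le KN+o(N).$$
The count behind (1) gives $H(\hat G_N,\tau)=\log|\mathcal M_N|+N\Sigma(p)+o(N)$. Subtracting, $D(\hat G_N)\le(K-\Sigma(p))N+o(N)$, as claimed. ∎
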